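# Near Age-Optimal Updates of the Stalest Information Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ flows with synchronized packet generation and arrival times, sent over $M$ non-preemptive servers with i.i.d. New-Better-than-Used service times. The MASIF-LGFS policy is known to be within one mean service time of the optimum for the average age of the flows. We show that for the maximum age, its worst-case gap is $(1+o(1))\ln M$ mean service times. We then give an online policy that replicates slow packets without cancelling any transmission. For all $k$ simultaneously, its expected time-average of the $k$-th largest age is within an absolute constant times the mean service time of the optimum over non-preemptive policies. We also determine this optimum to the same accuracy.

## I. Introduction

When a controller combines many sensor readings, its decision can be only as current as the stalest one. Staleness is measured by the *age of information* $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the freshest delivered update [3].

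Sun, Uysal-Biyikoglu, and Kompella [1] studied synchronized flows that share several servers with New-Better-than-Used (NBU) service times. They introduced the *Maximum Age of Served Information First, Last Generated First Served* (MASIF-LGFS) policy. Its Age of Served Information lower-bounds the age of every non-preemptive policy, under every symmetric non-decreasing penalty. For the *average* age, this gives an additive gap of one mean service time $\mathbb E[X]$.

We ask whether a similar guarantee is possible for the *stalest* flows. Among $M$ parallel transmissions, a few can take about $\mathbb E[X]\ln M$ time. These barely affect the average age, but they determine the maximum age. Sending them again helps, but delays all the other flows.

Throughout, arrivals are synchronized, service times are i.i.d. and NBU, and policies are non-preemptive and may replicate packets. Our contributions are as follows.

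- We propose the *Hedged MASIF-LGFS* policy. It is within $C\,\mathbb E[X]$ of the optimum for the expected time-average of every convex combination of the sorted ages (Theorem 1). This includes the maximum, every percentile, and the average. The constant $C$ is absolute. The policy is online and knows only the mean of the service time.
- We determine the optimum up to $C\,\mathbb E[X]$ (Theorem 1). For periodic sampling, shifted exponential service times, and $M\le N$, it has a closed form with a logarithmic and an iterated-logarithmic term (Corollary 1).
- For the maximum age, the worst-case gap of MASIF-LGFS is $(1+o(1))\,\mathbb E[X]\ln M$, however ties are broken. This holds even against policies that send each packet at most once (Theorem 2).

## II. Related Work

The closest results are [1, Theorem 3] and its journal version [2, Corollary 3], which bound the additive gap for the average age only. The exact optimality results in [1], [2] cover all symmetric non-decreasing penalties, but need either preemption with exponential service times, or slotted time. We follow [1] in allowing simultaneous transmissions from one flow, which the main model of [2] excludes. Replication for a single flow was studied in [4]. For the delay of batch jobs with NBU tasks, [5] gives a gap that is logarithmic in the smaller of the batch size and the number of servers. The upper bound in Theorem 2(a) follows that argument.

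Re-sending slow requests is known as *hedging* [6]. Its cost-latency tradeoff for one batch was analyzed for single-fork policies in [7] and multi-fork policies in [8]. The congestion it causes was studied in [9]. Giving more attempts to each survivor as survivors become fewer is the source of the $\log^*$ bounds in parallel load balancing [10], and our rescue rule uses this idea.

The main issue here is that replicas have no given price. Their cost is the delay they impose on later updates, which depends on an arbitrary arrival sequence. We show that a price computed online loses only a constant, even against a scheduler that knows all arrivals.

## III. System Model

### A. Notation and Definitions

We write $x_{[k]}$ for the $k$-th largest component of $\boldsymbol x$, and $\log$ for $\log_2$. The number of applications of $\ln$ needed to bring $z$ to at most $1$ is $\log^* z$. The letter $C$ denotes absolute constants that may change from line to line.

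The service time $X$ has tail $\bar F(t)=\Pr(X>t)$ and is NBU, that is, $\bar F(t+x)\le\bar F(t)\bar F(x)$ for $t,x\ge0$. **We choose the time unit so that $\mathbb E[X]=1$.** Then $\bar F(t)=1$ for $t\le0$. Let $Q(\beta)=\inf\{t\ge0:\bar F(t)\le\beta\}$.

### B. Queueing System Model

There are $N$ flows and $M$ servers. Put $L=N/M$ and $m=\min\{M,N\}$. The $i$-th packet of every flow is generated at time $S_i$ and arrives at time $A_i\ge S_i$. The sequence $\mathcal I=\{S_i,A_i\}$ is fixed and arbitrary, with finitely many arrivals in bounded time. Initially, the queue and the destinations hold packets with time stamp $0$. Let $W(t)$ be the largest time stamp that has arrived by time $t$.

A packet may be transmitted any number of times. Each transmission occupies one server for an independent copy of $X$ and cannot be interrupted or cancelled.

Let $\Pi_{np}$ be the set of policies that learn a service time only by observing the transmission. They may idle, randomize, and know $\bar F$ and all of $\mathcal I$. This set contains the non-preemptive policies of [1], which do not replicate.

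### C. Age Metrics

Let $U_n(t)$ be the largest time stamp delivered for flow $n$, and let $\Delta_n(t)=t-U_n(t)$. For a probability vector $\alpha=(\alpha_1,\dots,\alpha_N)$, define
$$
\bar\Delta_\pi(\alpha)=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_{k=1}^N\alpha_k\Delta_{[k],\pi}(t)\,dt .
$$
Uniform $\alpha$ gives the average age. For $\alpha=(1,0,\dots,0)$ we write $\bar\Delta^{\max}_\pi$.

## IV. Multi-flow Update Scheduling with Hedging

### A. Arbitrary Synchronized Arrivals, NBU Service Times

The *weight* of slot $j=1,2,\dots$ is $w_j=W(j)-W(j-1)$.

**Definition 1.** *Hedged MASIF-LGFS (policy $H$).* Every transmission carries the freshest available packet of its flow.

1. *Regular transmissions.* A free server that is not claimed by rule 3 or 4 immediately serves the next flow in cyclic order.

2. *Rounds.* At each integer time $j$ with $w_j>0$, round $j$ opens. It consists of the next $N$ regular transmissions, so rounds overlap. Once these have all started, a flow is a *straggler* of round $j$ if neither its transmission in the round nor any of its replicas for the round has completed. Let $r_j(t)$ be the number of stragglers.

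3. *Selection.* A *check* occurs at each integer time $t$ at which no reservation is in progress, after round $t$ opens and before transmissions start. Let $\Omega(t)$ be the total weight of the open rounds. Every open round whose transmissions have all started and for which
$$r_j(t)\le b_j:=\frac{Mw_j}{4\,\Omega(t)}$$
is *selected*. It closes, and its value $b_j$ is frozen. A *reservation* then keeps each newly free server idle until every selected round has $\lfloor2\sqrt{b_jr_j(t)}\rfloor$ servers.

4. *Rescue.* When the reservation ends, the rescues of these rounds start. While round $j$ has $r\ge1$ stragglers, each is topped up to $\lfloor\sqrt{b_j/r}\rfloor$ replicas. The rescue holds $\sum_{i\le r}(\lfloor\sqrt{b_j/i}\rfloor-\lfloor\sqrt{b_j/r}\rfloor)$ idle servers for later top-ups and frees the rest. A server that completes a replica is also free.

Rule 4 is feasible because $\sum_{i\le r}\sqrt{b/i}\le2\sqrt{br}$. Rule 1 follows the MASIF-LGFS order, with only regular transmissions counted as served.

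To describe the optimum, we use a reference schedule for one packet, whose $c$-th replica starts at time $u_c$. For $\beta>0$, let $u_0=0$ and
$$
u_c=\inf\Big\{t\ge0:\prod_{i=0}^{c-1}\bar F(t-u_i)\le\frac{\beta}{\sqrt c}\Big\},\qquad
G_\beta(t)=\prod_{c\ge0}\bar F(t-u_c).
$$
Let $\tau_k(\beta)=\inf\{t\ge0:mG_\beta(t)\le k\}$.

Divide the slots into consecutive *frames* of $\ell=\lceil L/8\rceil$ slots, and let $\bar w_j$ be the total weight of the frame containing $j$. For $w_j>0$, let $\rho_j$ be the smallest power of two that is at least $\bar w_j/w_j$, and put $\beta_j=M/(m\rho_j)$. With $T$ ranging over multiples of $\ell$, define
$$
B(\alpha)=\limsup_{T\to\infty}\frac1T\Big[\int_0^T(t-W(t))\,dt+\sum_{j\le T}w_j\sum_k\alpha_k\Big(\frac{N-k}M+\tau_k(\beta_j)\Big)\Big].
$$

**Theorem 1.** There is an absolute constant $C$ with the following property. If (i) the generation and arrival times are synchronized and (ii) the service times are i.i.d. and NBU with mean $1$, then for all $M$, $N$, $\mathcal I$, and $\alpha$,
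$$
B(\alpha)-C\le\inf_{\pi\in\Pi_{np}}\bar\Delta_\pi(\alpha)\le\bar\Delta_H(\alpha)\le B(\alpha)+C .
$$

*Proof idea.* A rescue uses $O(b_j)$ server time and delays rounds of total weight at most $\Omega$, so it costs $O(w_j)$. Conversely, a policy that finishes much sooner than $\tau_k(\beta_j)$ must use far more than $M/\rho_j$ replicas. Its gain is logarithmic in their number, while the delay to later slots is linear. See Appendix A. ∎

Policy $H$ does not depend on $\alpha$, so one schedule is near-optimal for all these metrics. We have not optimized $C$, and for the average age alone the gap in [1] is sharper.

### B. Periodic Sampling, Shifted Exponential Service Times

**Corollary 1.** Let $M\le N$ and $S_i=A_i=i\delta$. Let $X=d+(1-d)Y$, where $0\le d<1$ and $Y$ is exponential with mean $1$. With $\rho=\max\{1,L/\max\{1,\delta\}\}$,
$$
\inf_{\pi\in\Pi_{np}}\bar\Delta^{\max}_\pi=\frac\delta2+\frac NM+(1-d)\ln\min\{M,\rho\}+d\log^*\frac M\rho+O(1),
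$$
where the $O(1)$ term is bounded in terms of $d$ only.

*Proof.* See Appendix B. ∎

The third term is the wait until stragglers are rare enough to be worth replicating. The fourth is the duration of the rescue. The Age of Served Information bound misses both, since the proof of Theorem 2(a) shows that it is at most $\delta/2+N/M+2$.

### C. The Gap of MASIF-LGFS

Let $P$ be the non-preemptive MASIF-LGFS policy of [1], with any tie-breaking rule. It is work-conserving and sends each packet once. A free server picks a flow whose freshest *started* packet is oldest, and sends its last generated unsent packet.

**Theorem 2.**

(a) Under the conditions of Theorem 1, $\bar\Delta^{\max}_P\le\inf_{\pi\in\Pi_{np}}\bar\Delta^{\max}_\pi+\ln m+C$.

(b) Let $M\ge3$, $N=M(\lceil\ln M\rceil+3)$, and $S_i=A_i=i$, with exponential service times of mean $1$. Then
$$\bar\Delta^{\max}_P\ge\bar\Delta^{\max}_H+\ln M-\ln\ln M-C .$$
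If instead $2^jM$ packets per flow are generated and arrive at each integer time $j$, the same bound holds with $H$ replaced by a policy that sends no packet twice.

*Proof.* See Appendix C. ∎

## V. Conclusion and Future Work

For synchronized arrivals and NBU service times, MASIF-LGFS can be far from optimal for the stalest flow. Hedging at a price proportional to the open weight gives a constant additive gap for every order statistic of the ages. Our results do not cover nonlinear penalties such as the mean square age, time-dependent penalties, or cancellation of replicas. These cases, and the best value of $C$, remain open.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

We use three standard consequences of the NBU property.

**(F1)** Markov's inequality gives $\bar F(2)\le1/2$, so $\bar F(t+2)\le\bar F(t)/2$ for $t\ge0$. Also $\mathbb E(X-t)^+\le\bar F(t)$, which integrates to $\mathbb E(X-t)^+\le e^{-t}$. Thus $X$ is below the exponential law in convex order [11]. In particular, $\mathbb Ee^{X/2}\le2$ and $\mathbb E\min\{X,1\}\ge1-1/e$, and the maximum of $m$ copies of $X$ has mean at most $\ln m+1$.

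**(F2)** Given the history at a stopping time, the residual service times are independent and stochastically smaller than $X$.

**(F3)** By Wald's identity and (F2), for stopping times $\sigma\le\sigma'$,
$$M\,\mathbb E[\sigma'-\sigma]\ge\mathbb E[\text{number of starts}+\text{idle server time between }\sigma\text{ and }\sigma']-M .$$
Simultaneous starts are ordered, and we may stop between them. In particular, $[\sigma,\sigma+y]$ contains at most $M(y+1)$ starts in expectation.

Fix a horizon $T$ that is a multiple of $\ell$. For quantities indexed by the slots $j\le T$ of positive weight, write
$$\langle\xi\rangle=\frac{\sum_jw_j\mathbb E\xi_j}{\sum_jw_j}.$$
Note that $\sum_jw_j=W(T)\le T$. We assume $W(T)>0$, since otherwise all policies have the same ages on $[0,T]$. Put $\theta_j=Q(\beta_j)$. From $\beta_j\ge1/\rho_j$ and $\rho_jw_j\le2\bar w_j$,
$$\theta_j\le2\log\rho_j,\qquad\langle\log\rho\rangle\le\log\langle\rho\rangle\le\log(2\ell).\tag{1}$$

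The *cover time* $\Gamma_k(t)$ is the time from $t$ until $N-k+1$ flows have each completed a transmission that started at or after $t$.

**Lemma 1.** *(Reduction to Cover Times)* Let $J_k=\int_0^T[\Delta_{[k]}(t)-(t-W(t))]\,dt$. Under any policy,
$$J_k\ge\sum_{j\le T}w_j\big(\min\{\Gamma_k(j-1),T-j+1\}-1\big).$$
Under $H$, we have $J_k\le\sum_{j\le T}w_j(\Gamma_k(j)+1)$.

*Proof.* Let $U_{(k)}$ be the $k$-th smallest delivered time stamp. The integrand is the measure of the levels $s$ with $U_{(k)}(t)<s\le W(t)$. A level $s\in(W(j-1),W(j)]$ is reached by $W$ during $(j-1,j]$. It is reached by $U_{(k)}$ no earlier than $j-1+\Gamma_k(j-1)$, and under $H$ no later than $j+\Gamma_k(j)$. Integrate over $s$. ∎

**Lemma 2.** *(Reference Schedules)* Write $G=G_\beta$.

(a) We have $Q(\beta)=u_1\le u_2\le\cdots$, and $G$ is right-continuous. Moreover, $G(u_c)\le\beta/\sqrt c$, and $G(t)>\beta/\sqrt c$ for $0\le t<u_c$.

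(b) We have $u_c(2\beta)\le u_c(\beta)\le u_c(2\beta)+2$, and $2G_\beta(t+2)\le G_{2\beta}(t)\le G_\beta(t)$ for $t\ge0$. Hence $0\le\tau_k(\beta)-\tau_k(2\beta)\le2$.

(c) For each even $s\ge0$, there are times $Q(\beta)+s\le v_1\le v_2\le\cdots$ such that $\tilde G(x)=\bar F(x)\prod_R\bar F(x-v_R)$ satisfies, for all $R\ge1$ and $t\ge0$,
$$R^2\tilde G(v_R)\le35\cdot2^{-s/2}\beta,\qquad\tilde G(t+s+6)\le2^{-s/2}G(t).$$

*Proof.* (a) The factor $\bar F(t-u_c)$ equals $1$ for $t\le u_c$, which gives the ordering and the inequalities. The product is locally finite before $\sup_cu_c$ and zero from then on, so it is right-continuous.

(b) Induct on $c$, using $\bar F(t+2)\le\bar F(t)/2$ for the factor with $i=0$ and monotonicity for the others. The same comparison of factors gives the bounds on $G$.

(c) Schedule one replica at each time $Q(2^{-l}\beta)+s$ for $l\ge1$, and four at each time $u_c+s+6$ for $c\ge1$. The second inequality follows from (F1).

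At least $\log(\beta/\bar F(t))-1$ replicas of the first kind start by time $t+s$. Each contributes a factor of at most $1/8$ at time $t+s+6$. Hence
$$
\tilde G(t+s+6)\le2^{-s/2-3}\bar F(t)\Big(\frac{2\bar F(t)}\beta\Big)^3\prod_{c\ge1}\bar F(t-u_c)^4=2^{-s/2}\beta\Big(\frac{G(t)}\beta\Big)^4 .
$$
Suppose that $l$ replicas of the first kind and $4c$ of the second are scheduled by time $x$. This bound and (a) give $c^2\tilde G(x)\le2^{-s/2}\beta$. The factor $\bar F(x)$ alone gives $l^2\tilde G(x)\le l^22^{-l-s/2}\beta\le\frac98\,2^{-s/2}\beta$. Now use $(l+4c)^2\le2l^2+32c^2$. If the scheduled times accumulate, this shows that $\tilde G$ vanishes from that point on, and later times can be discarded. ∎

### B. Upper Bound

Policy $H$ is online, so its ages on $[0,T]$ are unchanged if we set $w_j=0$ for $j>T$. Let $f_j$ be the start time of the last regular transmission of round $j$, and let $t_j$ be the time at which the round is selected. *Overhead* means server time not spent on regular transmissions.

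**Lemma 3.** *(Cost of Hedging)*

(a) Given the history at a stopping time, the reservation in progress lasts more than $x$ further time with probability at most $C2^{-x/8}$.

(b) If $Mo_j$ is the overhead during $[j,f_j]$, then $\langle o\rangle\le C$ and $\langle f_j-j\rangle\le L+C$.

*Proof.* A running rescue with $r\le b$ stragglers has at least $r\lfloor\sqrt{b/r}\rfloor\ge\sqrt{br}/2$ replicas in service. Thus $\sum\sqrt{br}\le2M$ over the running rescues. By (F2) and Jensen's inequality, such a rescue holds at most $2\sqrt{br\bar F(x)}$ idle servers in expectation after a further time $x$. Also, the rounds selected at one check satisfy $\sum b_j\le M/4$, so a reservation needs at most $M/2$ servers.

(a) If the reservation is unfinished after time $x$, more than $M/2$ servers have not joined it. At time $x/2$, each of these was either held by a running rescue or busy with a transmission that is still in service at time $x$. The expected number of such servers is at most $4M\sqrt{\bar F(x/2)}+M\bar F(x/2)$. Apply Markov's inequality and (F1).

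(b) The future replicas and idle servers of a running rescue cause expected overhead at most $C\sqrt{br}$. Together with (a), this has two consequences:

- Given the history at $t_j$, the total overhead $O_j$ of round $j$ has mean at most $Cb_j$.
- The overhead after time $i$ due to all rounds selected before $i$ has mean at most $CM$.

If $i\le t_j<f_i$, then round $i$ is open at time $t_j$. Therefore
$$M\sum_iw_i\mathbb Eo_i\le CM\sum_iw_i+\sum_j\mathbb E[\Omega(t_j)O_j]\le CM\sum_iw_i .$$
Finally, regular transmissions use at most $N+M$ expected server time in $[j,f_j]$, so $\mathbb E[f_j-j]\le L+1+\mathbb Eo_j$. ∎

**Lemma 4.** Under $H$, we have $\langle\Gamma_k(j)\rangle\le(N-k)/M+\langle\tau_k(\beta_j)\rangle+C$.

*Proof.* Suppose first that $k>m$, so that $m=M$. Once $N-k+1+M\le N$ transmissions of round $j$ have started, at least $N-k+1$ have completed. The server-time count in Lemma 3(b) then gives the claim. From now on, let $k\le m$.

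*Step 1: one round.* Let $\Omega_j^*$ be the largest value of $\Omega(t)$ at a check in $[j,t_j]$, and let $\lambda_j=\log(1+\Omega_j^*/\bar w_j)$. Fix an integer $a\ge0$, and put $s=32(a+1)$ and $b=2^{-a-2}m\beta_j$. Measure time from $f_j$.

At time $0$ there are at most $m$ stragglers. Build a comparison system by adding dummy flows to reach $m$, enlarging the residual service times to i.i.d. copies of $X$ by (F2), and starting each flow's $R$-th replica at the time $v_R$ of Lemma 2(c). The $R$-th replica of a flow has the same service time in both systems.

Let $\tilde r(x)$ count the unfinished flows in the comparison system. Their completion times are i.i.d., so $\tilde r(x)/(m\tilde G(x))$ is a nonnegative supermartingale starting at $1$, with $0/0=0$. Each of the following events fails with probability at most $C2^{-a}$.

1. For all $x$, $\tilde r(x)\le2^am\tilde G(x)$. This is the maximal inequality.
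2. At most $b$ regular transmissions of the round are unfinished at time $\theta_j+s/2$. Indeed, their expected number is at most $m\beta_j2^{-s/4}$.
3. The first check after time $\theta_j+s/2$ occurs, and its reservation ends, before time $\theta_j+s$. This follows by applying Lemma 3(a) twice with $x=8a+7$.

Suppose that all three hold and that $\lambda_j\le a$. Then $Mw_j/(4\Omega_j^*)\ge b$. By events 2 and 3, the rescue starts before time $\theta_j+s\le v_1$, with $b_j\ge b$.

We claim that every flow that is a straggler at time $v_R$ has its $R$-th replica by then. By induction on $R$, its earlier replicas started no later than in the comparison system, so it is unfinished there too. Hence
$$r_j(v_R)\le\tilde r(v_R)\le35\cdot2^{a-s/2}m\beta_j/R^2\le b_j/R^2,$$
and rule 4 proves the claim. It follows that $r_j\le\tilde r$ at all times. By Lemma 2(c), fewer than $k$ stragglers remain at time $\tau_k(\beta_j)+s+6$.

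These conclusions fail with probability at most $C2^{-a}+\Pr(\lambda_j>a)$. Summing over $a$ and returning to absolute time, we obtain
$$\mathbb E\Gamma_k(j)\le\mathbb E[f_j-j]+\tau_k(\beta_j)+C(1+\mathbb E\lambda_j),\tag{2}$$
$$\mathbb E[t_j-f_j]\le\theta_j+C(1+\mathbb E\lambda_j).\tag{3}$$

*Step 2: $\langle\lambda\rangle\le C$.* Let $g_j\le2+(t_j-j)/\ell$ be the number of frames that meet $\{j,\dots,t_j\}$. By (1), (3), and Lemma 3(b), we have $\langle g\rangle\le C(1+\langle\lambda\rangle)$.

For a frame $\varphi$, let $\Omega_\varphi$ be the total weight of the rounds $i$ for which $\{i,\dots,t_i\}$ meets $\varphi$. Put $\hat\Omega_\varphi=\sum_{h\ge0}\Omega_{\varphi+h}/(h+1)^2$. Then $\Omega_j^*\le g_j^2\hat\Omega_\varphi$ for $j\in\varphi$, and
$$\sum_\varphi\sum_{j\in\varphi}w_j\frac{\hat\Omega_\varphi}{\bar w_j}\le2\sum_\varphi\Omega_\varphi=2\sum_jw_jg_j .$$
By Jensen's inequality,
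$$\langle\lambda\rangle\le2\log\langle g\rangle+\log(1+2\langle g\rangle)\le C+3\log(1+\langle\lambda\rangle).$$
Since $\Omega_j^*\le T$, the quantity $\langle\lambda\rangle$ is finite, and so it is at most $C$. The lemma follows from (2), Lemma 3(b), and $k\le M$. ∎

### C. Lower Bound

Fix any $\pi\in\Pi_{np}$ and $k\le m$. Consider the transmissions that start at or after the integer time $j$. Such a transmission is a *$j$-repeat* if an earlier one belongs to the same flow.

Let $\sigma_j$ be the moment at which the $(N-m+1)$-th distinct flow is about to start. It is non-decreasing in $j$. The $m$ flows not yet started at that moment are the *last flows* of slot $j$. Define the *waste*
$$\omega_j=\frac1M\big(\text{number of }j\text{-repeats before }\sigma_j+\text{idle server time in }[j,\sigma_j]\big).$$
We may assume $\mathbb E\Gamma_k(j)<\infty$ whenever $w_j>0$. Then $\mathbb E\sigma_j<\infty$, and (F3) gives
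$$\mathbb E[\sigma_j-j]\ge L-2+\mathbb E\omega_j.\tag{4}$$

Let $D_j$ be the time from $\sigma_j$ until fewer than $k$ last flows lack a completed transmission started at or after $j$. Then $\Gamma_k(j)\ge\sigma_j-j+D_j$. Writing $V_e$ for the start time of transmission $e$, define
$$Z_j=\sum_{e:\ j\text{-repeat of a last flow}}2^{-|V_e-\sigma_j-\theta_j|/4}.$$

**Lemma 5.** *(Logarithmic Gain)* We have
$$\mathbb ED_j\ge\tau_k(\beta_j)-80-8\,\mathbb E\log(1+\rho_jZ_j/M).$$

*Proof.* Condition on the history at $\sigma_j$, measure time from $\sigma_j$, and drop the index $j$. Recall that $M/\rho=m\beta$.

Fix an integer $a\ge1$. Let $u_c$ and $G$ refer to the parameter $\beta'=16^a\beta$, and put $\theta'=u_1$. By Lemma 2(b), $|\theta'-\theta|\le8a$. Take $t\ge0$ with $t+8a<\tau_k(\beta)$. Lemma 2(b) also gives $\mu:=mG(t)>16^ak$.

Let $X_{n,c}$ be the service time of the $c$-th repeat of last flow $n$, where $c=0$ denotes its first transmission. Say that $n$ *survives* time $x$ if $u_c+X_{n,c}>x$ for all $c\ge0$. This has probability $G(x)$, independently across flows.

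Call a $c$-th repeat *early* if it starts before $u_c$. Suppose that a flow's first early repeat is its $c$-th, and that it starts at time $\zeta$. Let $x_1,\dots,x_c=\zeta$ be the start times of the flow's repeats so far. We claim that
$$\frac{\beta'}{G(\zeta)}\le2\sum_{i=1}^c2^{-|x_i-\theta'|/2}\le2\cdot4^a\sum_{i=1}^c2^{-|x_i-\theta|/4}.\tag{5}$$
The second inequality follows from $|\theta'-\theta|\le8a$. For the first, consider two cases.

*Case 1: $c=1$.* Then $\zeta<\theta'$, and (F1) gives $G(\zeta)=\bar F(\zeta)\ge\beta'2^{(\theta'-\zeta)/2-1}$.

*Case 2: $c\ge2$.* Then $\theta'\le x_i\le\zeta$ for all $i$. Lemma 2(a) and (F1) give $\beta'/G(\zeta)\le cG(\zeta)/\beta'\le2c\,2^{-(\zeta-\theta')/2}$.

Now consider a modified run in which all $X_{n,c}$ for one flow $n$ are infinite, extending the policy arbitrarily to such histories. Let $\zeta_n$ be the time of the first early repeat of $n$ in that run, provided the partial sum of $Z$ through that repeat is at most $2^am\beta$. Otherwise let $\zeta_n=\infty$.

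The time $\zeta_n$ is independent of $(X_{n,c})_c$. If $n$ survives $\zeta_n$, the actual and modified runs agree through that repeat. Summing (5) over such flows, whose repeats are disjoint, gives
$$
\sum_n\Pr(\zeta_n\le t)=\mathbb E\sum_n\frac{\mathbf 1\{\zeta_n\le t,\ n\text{ survives }\zeta_n\}}{G(\zeta_n)}\le\frac{2\cdot4^a\cdot2^am\beta}{\beta'}=2^{1-a}m .
$$
So the expected number of flows that survive $t$ and have $\zeta_n\le t$ is at most $2^{1-a}\mu$. By Markov's inequality, this number reaches $\mu/4$ with probability at most $8\cdot2^{-a}$. By Chebyshev's inequality, fewer than $\mu/2$ flows survive $t$ with probability at most $4/\mu\le2^{-a}$.

Outside these two events, at least $\mu/4\ge k$ flows survive $t$ and have $\zeta_n>t$. If also $Z\le2^am\beta$, such a flow has no early repeat by time $t$ in the actual run, since the first one would occur at $\zeta_n$. It is therefore unfinished, and $D>t$. Letting $t$ increase, we get
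$$\Pr\big(D<\tau_k(\beta)-8a\big)\le9\cdot2^{-a}+\Pr(Z>2^am\beta).$$
Summing over $a\ge1$ bounds $\mathbb E(\tau_k(\beta)-D)^+$ as required. ∎

**Lemma 6.** *(Spacing)* Let $\nu_j(y)$ be the number of integers $i\ge j$ with $\sigma_i\le\sigma_j+y$. Then
$$\mathbb E\nu_j(y)\le C(1+y+\mathbb E\omega_j).$$
If $L>8$, then also $\Pr(\sigma_j<j+L/8)\le4/L$.

*Proof.* Let $K$ be the number of starts in $[\sigma_j,\sigma_j+y]$, and put $Y=\omega_j+K/M+y$. By (F3), $\mathbb EY\le\mathbb E\omega_j+2y+1$. If $i$ is counted in $\nu_j(y)$, then $[i,\sigma_j+y]$ contains at least $N-m$ starts. Hence the number of starts plus the idle time in $[j,i)$ is at most $MY$.

Call an integer $x\ge1$ *slow* if the number of starts plus the idle time in $[j,j+x)$ is less than $Mx/4$. Then $\nu_j(y)\le1+4Y+\#\{\text{slow }x\}$. If $x$ is slow, the residual service times at $j$ and the next $\lfloor Mx/4\rfloor$ service times sum to at least $3Mx/4$. By (F1) and (F2), this has probability at most
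$$e^{-3Mx/8}\,2^{M+Mx/4}\le(2e^{-x/5})^M.$$
The expected number of slow $x$ is therefore at most $C$.

Now let $L>8$. If $\sigma_j<j+L/8$, the first $N-M$ service times from time $j$ satisfy $\sum\min\{X_e,1\}\le N/8+M\le N/4$. This sum has mean at least $N/2$ and variance at most $N/4$. Chebyshev's inequality gives the bound $4/N\le4/L$. ∎

**Lemma 7.** *(Charging)* We have
$$\langle\log(1+\rho_jZ_j/M)\rangle\le C+C\log(1+\langle\omega\rangle).$$

*Proof. Step 1: repeats for one slot are waste for later slots.* Split $Z_j=Z_j'+Z_j''$, where $Z_j''$ contains the terms with $V_e>\sigma_j+\theta_j+4\log\rho_j$. Applying (F3) to unit intervals after $\sigma_j$ gives
$$\mathbb EZ_j\le CM,\qquad\rho_j\,\mathbb EZ_j''\le CM.\tag{6}$$
Let $\mathcal G_j$ be the event that $\sigma_j\ge j+\ell-1$ and $\nu_j(6\log\rho_j)\le\sqrt{\rho_j}$. By Lemma 6,
$$\Pr(\mathcal G_j^c)\le\frac4L\mathbf 1\{L>8\}+\min\Big\{1,\frac{C(1+\log\rho_j+\mathbb E\omega_j)}{\sqrt{\rho_j}}\Big\}.$$
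Multiply by $\log\rho_j$. Use (1) for the first term. For the second, treat separately the cases $\rho_j\le(1+\mathbb E\omega_j)^4$ and $\rho_j>(1+\mathbb E\omega_j)^4$. This gives
$$\langle\mathbf 1_{\mathcal G_j^c}\log\rho_j\rangle\le C+C\log(1+\langle\omega\rangle).\tag{7}$$

Let $w_j^+$ be the total weight of the slots $i\ge j+\sqrt{\rho_j}$ in the frame of $j$. On $\mathcal G_j$, each such slot satisfies $i\le\sigma_j$ and $\sigma_i>\sigma_j+6\log\rho_j$. By (1), every transmission counted in $Z_j'$ is then an $i$-repeat before $\sigma_i$. It is therefore counted in $\omega_i$.

*Step 2: each repeat is charged only a bounded amount.* Fix a frame of weight $\bar w$. Let $\psi_e$ be the total weight of its slots $i$ for which $e$ is counted in $\omega_i$. For integers $z$, put
$$\Psi_z=2\sum_e\psi_e2^{-|V_e-z|/4}.$$
Then $\sum_z\Psi_z\le CM\sum_iw_i\omega_i$, where the last sum is over the frame.

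Let $\mathcal J_z$ be the set of positive-weight slots of the frame with $\lfloor\sigma_j+\theta_j\rfloor=z$, and let $w(\mathcal J_z)$ be its weight. By Step 1, $w_j^+Z_j'\le\Psi_z$ on $\mathcal G_j$ for $j\in\mathcal J_z$.

Slots in $\mathcal J_z$ with the same $\rho_j$ have the same $\theta_j$, so their times $\sigma_j$ differ by less than $1$. The $h$-th last of them has $\nu_j(1)\ge h$. Since $\bar w/\rho_j\le w_j\le2\bar w/\rho_j$, summing over the powers of two gives
$$\sum_{j\in\mathcal J_z}\frac{\sqrt{w_j}}{\nu_j(1)^2}\le C\sqrt{w(\mathcal J_z)}.$$
Define
$$\xi_j=\frac{\mathbf 1_{\mathcal G_j}}{\nu_j(1)^2}\sqrt{\frac{w_j^+Z_j'}{Mw_j}} .$$
Then $\sum_{j\in\mathcal J_z}w_j\xi_j\le C\sqrt{w(\mathcal J_z)\Psi_z/M}\le C(w(\mathcal J_z)+\Psi_z/M)$. Summing over $z$ and over the frames yields
$$\langle\xi\rangle\le C(1+\langle\omega\rangle).\tag{8}$$

*Step 3: most slots have enough later weight.* Let $\kappa_j=\bar w_j/(w_j+w_j^+)\ge1$. Fix a frame and $K>1$. Let $z$ be the last slot such that the slots $i\ge z$ of the frame have weight greater than $\bar w/K$.

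If $\kappa_j\ge K$, then $w_j\le\bar w/K$ and $j+\sqrt{\rho_j}>z$. So either $j>z$, or $w_j\le\bar w\min\{1/K,\,2/(z-j)^2\}$. All such slots together have weight at most $C\bar w/\sqrt K$. Hence
$$\langle\log\kappa\rangle\le C.\tag{9}$$

*Step 4: combining the bounds.* On $\mathcal G_j$, we have $\rho_jZ_j'/M\le2\kappa_j(\xi_j^2\nu_j(1)^4+Z_j/M)$. Consequently, on every sample path,
$$
1+\frac{\rho_jZ_j}M\le2\,\rho_j^{\mathbf 1_{\mathcal G_j^c}}\,\kappa_j\,(1+\xi_j)^2\,\nu_j(1)^4\Big(1+\frac{Z_j}M\Big)\Big(1+\frac{\rho_jZ_j''}M\Big).
$$
Take logarithms and apply (6)–(9), Lemma 6, and Jensen's inequality. ∎

### D. Completing the Proof

*Proof of Theorem 1.* Ages are nonnegative, so restricting $T$ to multiples of $\ell$ does not change $\bar\Delta_\pi(\alpha)$. The upper bound follows from Lemmas 1 and 4 and $\sum_jw_j\le T$.

For the lower bound, we first claim that for every policy and every $k$,
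$$\langle\Gamma_k(j)\rangle\ge\frac{N-k}M+\langle\tau_k(\beta_j)\rangle-C.\tag{10}$$
For $k>m$, this follows from (F3), because $\tau_k=0$. For $k\le m$, (4) and Lemmas 5 and 7 give
$$\langle\Gamma_k(j)\rangle\ge L+\langle\tau_k(\beta_j)\rangle+\langle\omega\rangle-C\log(1+\langle\omega\rangle)-C .$$
The function $x-C\log(1+x)$ is bounded below, which proves (10). Applying (10) to the schedule delayed by one time unit gives the same bound for $\langle\Gamma_k(j-1)\rangle$.

It remains to remove the truncation in Lemma 1. We may assume that $\bar\Delta_\pi(\alpha)<\infty$, and consider only $k$ with $\alpha_k>0$. From time $T$ onward, replace $\pi$ by cyclic service with no idling. This leaves $J_k$ unchanged, and $\Gamma_k(T)$ now has conditional mean at most $L+2+\ln m$.

Each truncated term loses at most $\Gamma_k(T)$. If the term of slot $j$ is truncated, then $U_{(k)}(T)\le W(j-1)$. The truncated slots therefore have total weight at most $\Delta_{[k]}(T)$. Since ages grow at rate at most $1$,
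$$\Delta_{[k]}(T)^2\le2\int_0^T\Delta_{[k]}(t)\,dt,$$
so $\mathbb E\Delta_{[k]}(T)=O(\sqrt T)$. The expected loss from truncation is thus $o(T)$. Multiply by $\alpha_k$, sum over $k$, divide by $T$, and take the limit superior. ∎

## Appendix B: Proof of Corollary 1

Here $W(T)/T\to1$, and the time-average of $t-W(t)$ is $\delta/2$. If $\delta\ge1$, then $w_j\in\{0,\delta\}$. If $\delta<1$, then $w_j\in[1/2,2]$. In both cases, $\rho_j$ is within an absolute factor of $\rho$. By Theorem 1 and Lemma 2(b), it suffices to evaluate $\tau_1(\beta)$ at $\beta=1/(2\rho)$.

Put $\gamma=1-d$, so that $\theta=Q(\beta)=d+\gamma\ln(2\rho)$. If $M\le2\rho$, then $\tau_1(\beta)=Q(1/M)=\gamma\ln M+O(1)$, as claimed.

Otherwise, let $y(x)=\beta/G_\beta(\theta+x)$. Then $y(0)=1$, and $\tau_1(\beta)-\theta$ is the time at which $y$ reaches $\beta M$. The $c$-th replica starts when $y^2$ reaches $c$. Hence, while $y$ is finite,
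$$\gamma\ln y(x)=x+\int_0^{(x-d)^+}\lfloor y(v)^2\rfloor\,dv.\tag{11}$$

*Upper bound.* By (11), $y(x+d+2/y(x))\ge e^{y(x)}$. Iterating from $y(0)=1$ gives $\tau_1(\beta)-\theta\le d\log^*(\beta M)+3$. This settles the case $d=0$.

*Lower bound for $d>0$.* Since $(\ln y)'\ge1/\gamma$, both $x$ and $\int_0^xy^2$ are at most $\gamma y(x)^2/2$. Then (11) gives $\ln y(x+d)\le d/\gamma+y(x)^2$. The numbers $z_i=4(d/\gamma+y(id)^2)\ge4$ therefore satisfy
$$z_{i+1}\le z_i+4e^{z_i/2}\le e^{z_i}.$$
Reaching $\beta M$ takes at least $\log^*(\beta M)-O(1)$ steps of length $d$. Finally, $\log^*(\beta M)=\log^*(M/\rho)+O(1)$. ∎

## Appendix C: Proof of Theorem 2

(a) From time $j$, policy $P$ gives priority to flows that have not started a packet with time stamp at least $W(j)$. All servers stay busy until every flow has started such a packet. This takes at most $N$ starts, and hence at most $L+1$ expected time.

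At that moment, at most $m$ of these transmissions remain in service. By (F1) and (F2), they finish within $\ln m+1$ further expected time. The level argument of Lemma 1 gives $\mathbb EJ_1\le W(T)(L+\ln m+3)$. Compare this with the lower bound in Theorem 1.

(b) Let $x=L-3=\lceil\ln M\rceil$. The number of completions in an interval of length $x$ is stochastically at most a Poisson variable with mean $Mx$. By Chebyshev's inequality, with probability at least $1-x/M$ the interval contains at most $M(x+2)=N-M$ starts.

Fix an integer $j\ge1$, and suppose that this bound holds for both $[j,j+x)$ and $[j+x,j+2x]$. Choose $M$ flows with no start in the first interval. Under $P$, the first $N$ starts from the integer time $j+x$ belong to distinct flows. So none of the chosen flows starts twice in the second interval.

Given the history at time $j+x$, the next service times $X_1,\dots,X_M$ of these flows are i.i.d. exponential. On the event above, $\Gamma_1(j)\ge x+\min\{x,\max_iX_i\}$. Moreover,
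$$\mathbb E\min\{x,\max_iX_i\}\ge\int_0^{\ln M}\big(1-e^{-Me^{-v}}\big)\,dv\ge\ln M-1 .$$
Hence $\mathbb E\min\{\Gamma_1(j),2x\}\ge x+\ln M-1-4x^2/M$, and Lemma 1 gives $\bar\Delta_P^{\max}\ge L+\ln M-C$. Theorem 1 and Corollary 1 give $\bar\Delta_H^{\max}\le L+\ln L+C$. This proves the first claim.

With $2^jM$ packets per flow at time $j$, both bounds are unchanged. Simulate $H$ using an unsent packet for each transmission. If no packet with the required time stamp remains, idle that server for an independent time distributed as $X$, and treat this as the transmission.

By (F3), a shortage occurs in $[j,j+1)$ with probability at most $2^{1-j}$. The last such index $j^*$, taken to be $0$ if there is none, therefore has finite mean. At time $t$, the actual and simulated maximum ages differ by at most $j^*\mathbf 1\{\min_nU_n(t)\le j^*\}$, where $U_n$ refers to the simulation. Since $H$ has finite time-average maximum age, $\min_nU_n(t)\to\infty$ almost surely. By dominated convergence, the two policies have the same expected time-average maximum age. ∎
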